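# A short proof of Arcones' law of the iterated logarithm for triangular arrays of empirical processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arcones (1997) characterized the compact law of the iterated logarithm for triangular arrays of empirical processes whose index set is closed under dilations. Assume monotone normalizing sequences, convergent covariances, a Lindeberg condition and a tail condition. Then the law holds exactly when the index set is totally bounded, the processes tend to zero in probability, and certain series built from the variances converge. We give a short self-contained proof, which also identifies the limit set and dispenses with two of the original hypotheses. We make the printed statement precise at two points where its literal reading is false.

**Keywords:** Law of the iterated logarithm, empirical process, triangular array, entropy method.

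**AMS subject classification:** 60B12, 60F15.

**1. Introduction.** We give a short proof of the main theorem of Arcones (1997, Theorem 3.1) on the compact law of the iterated logarithm (L.I.L.). Let $X,X_1,X_2,\dots$ be i.i.d. random elements of a measurable space $(S,\mathcal S)$. Let $T$ be a set on which the numbers $u\in(0,1]$ act by dilations $t\mapsto ut$, and let $g:S\times T\to\mathbb R$ be such that each $g(X,t)$ is integrable. The theorem concerns the processes

$$U_n(t):=\frac{a_n}{n(2\log\log n)^{1/2}}\sum_{i=1}^n\big(g(X_i,b_nt)-E[g(X,b_nt)]\big),\qquad t\in T,\tag{1.1}$$

where $a_n>0$ and $0<b_n\le 1$. It is a counterpart for arrays of the Banach space L.I.L. of Ledoux and Talagrand (1988).

The original proof is the only one we know. It uses Talagrand's isoperimetric inequality, symmetrization, the inequalities of Hoffmann-Jørgensen and Lévy, the theory of regular variation and Kolmogorov's exponential lower bound. For the finite dimensional L.I.L. it refers to Arcones (1994). The closest later work in method is Einmahl and Li (2008), on sums of i.i.d. Banach space valued variables. They use an inequality of Klein and Rio (2005), the Hoffmann-Jørgensen inequality and a non-uniform Berry–Esseen bound.

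The probabilistic results that we quote are Doob's maximal inequality, Lindeberg's central limit theorem and the Borel–Cantelli lemmas. Three observations keep the proof short.

- The limit set is mapped into itself by the dilations, and between two terms of a geometric subsequence $U_n$ is a shrunken dilation of a partial sum process with fixed summands. So the effect of changing $b_n$ never has to be estimated. This also removes two of the seven original hypotheses.
- One Laplace transform bound, proved below from scratch, gives the equicontinuity, the exact constant, and the passage from convergence in probability to convergence in mean.
- One lower bound gives both the limit points and the necessity of the series condition.

Section 2 contains three lemmas on sums of i.i.d. variables, each preceded by the sources of its ideas. In Section 3 we state and prove the theorem. Remarks 3.2 compare our statement with the printed one. We require the covariances to converge along $b_n$, which is automatic if $b_n\to0$, and we read the series condition for each fixed $\gamma$ near $1$. An example shows that the theorem fails if either point is omitted.

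We write

$$S_n(h):=\sum_{i=1}^n\big(h(X_i)-E[h(X)]\big),\qquad L_n:=\log\log n.$$

The integer part of $x$ is $[x]$, and $\|\cdot\|$ is the supremum norm of $l_\infty(T)$. Statements about sequences may disregard finitely many terms. As in Arcones (1997), the class $\{g(\cdot,ut)\}$, parametrized by $(u,t)$, is assumed to be image admissible Suslin (Dudley, 1984). Other classes of functions, and pseudometrics on $T$, are understood to be measurable in the corresponding sense. This serves only to make the suprema below random variables to which Fubini's theorem applies.

**2. Some general facts on sums of i.i.d. random variables.** The first lemma is not new. It is a weak form of the versions of Talagrand's (1996) inequality due to Rio (2002) and Bousquet (2002). The proof follows the entropy method of Ledoux (1996), and the auxiliary function $\varphi$ appears in Klein and Rio (2005, Lemma 3.3).

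LEMMA 2.1. *Let $\mathcal H$ be a class of functions with $E[h(X)]=0$ and $|h|\le\beta$. Let $Z:=\sup_{h\in\mathcal H}S_n(h)$ and $\sigma^2\ge n\sup_{h\in\mathcal H}E[h^2(X)]$. Then $\operatorname{Var}(Z)\le\sigma^2+2\beta E[Z]$ and, for all $\lambda,y>0$,*

$$\Pr\Big\{\max_{m\le n}\sup_{h\in\mathcal H}S_m(h)\ge y\Big\}\le\exp\Big(-\lambda y+e^{\lambda\beta}\big(\lambda E[Z]+\lambda^2\sigma^2/2\big)\Big).\tag{2.1}$$

PROOF. By scaling, let $\beta=1$. It suffices to show that

$$\psi(\lambda):=\log E[e^{\lambda Z}]\le e^{\lambda}\big(\lambda E[Z]+\lambda^2\sigma^2/2\big),\qquad\lambda>0.\tag{2.2}$$

Indeed, the variance bound follows by comparing the terms of order $\lambda^2$ at $0$. Inequality (2.1) follows from Doob's inequality, since $\sup_hS_m(h)$ is a submartingale in $m$.

Let $Z_i:=\sup_h\sum_{l\le n,\,l\ne i}h(X_l)$ and $D_i:=Z-Z_i$. Then $D_i\le1$. Also $(n-1)Z\le\sum_iZ_i$, that is, $\sum_iD_i\le Z$. Let $E_i$ denote integration in $X_i$ alone, and put $V:=e^{\lambda Z}$ and $V_i:=E[V\mid X_1,\dots,X_i]$.

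From $\log x\le x-1$ we get $a\log b\le a\log(a/c)-a+bc$ for $a,b,c>0$. Take $a=V$, $b=V_i/V_{i-1}$ and $c=e^{\lambda Z_i}$, so that $E_i[bc]=c$. Taking expectations and summing,

$$(\lambda\psi'-\psi)e^\psi=\sum_iE\Big[V\log\frac{V_i}{V_{i-1}}\Big]\le\sum_iE\big[e^{\lambda Z_i}(\lambda D_ie^{\lambda D_i}-e^{\lambda D_i}+1)\big].$$

Let $\varphi(x):=xe^x-(1+\lambda)(e^x-1)$, so that $(1+\lambda)(xe^x-e^x+1)=\lambda xe^x+\varphi(x)$. Since $\sum_iD_i\le Z$, we obtain

$$(1+\lambda)(\lambda\psi'-\psi)e^\psi\le\lambda^2\psi'e^\psi+\sum_iE\big[e^{\lambda Z_i}\varphi(\lambda D_i)\big].\tag{2.3}$$

For $x\le\lambda$ we have $\varphi'(x)=(x-\lambda)e^x\le0$ and $\varphi''(x)\le e^\lambda$. On this half-line, therefore, $\varphi$ is non-increasing and $\varphi(x)\le-\lambda x+e^\lambda x^2/2$.

Fix the variables other than $X_i$, and choose $h$ attaining $Z_i$ to within $\epsilon$. Then $h(X_i)-\epsilon\le D_i\le1$. Integrating in $X_i$ and letting $\epsilon\to0$ gives

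$$E_i[\varphi(\lambda D_i)]\le e^\lambda\lambda^2\sigma^2/(2n)\qquad\text{and}\qquad E_i[D_i]\ge0.$$

By the second bound and Jensen's inequality, $E[e^{\lambda Z_i}]\le e^\psi$. So (2.3) yields $\lambda\psi'-(1+\lambda)\psi\le e^\lambda\lambda^2\sigma^2/2$. This says that the derivative of $\psi(\lambda)/(\lambda e^\lambda)$ is at most $\sigma^2/2$. The quotient tends to $E[Z]$ as $\lambda\to0$, and (2.2) follows. $\square$

In the next lemma we truncate at a level that, eventually, at most one summand exceeds. Truncation levels of this kind occur in Arcones (1997, Theorem 2.4) and in the proof of the Fuk–Nagaev inequality of Einmahl and Li (2008).

LEMMA 2.2. *Let $r_1>0$, $0<\epsilon\le r_2$ and $\eta:=\epsilon^2e^{-8r_1/\epsilon}$. For each $j$, let $n_j$ be a positive integer, $\Phi_j$ a measurable function, and $\mathcal H_j$ a class of functions with $|h|\le2\Phi_j$. Suppose that:*

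*(i) There are numbers $k_j$ with $\sum_je^{-k_j}<\infty$ such that, for large $j$,*

$$n_j\Pr\{\Phi_j(X)>r\}\le\exp(r_1/r-k_j)\quad\text{whenever } 2r_1/k_j\le r\le r_2.$$

*(ii) $\sup_{h\in\mathcal H_j}|S_{n_j}(h)|\to0$ in probability.*

*(iii) $\sum_je^{-\eta/v_j}<\infty$, where $v_j:=n_j\sup_{h\in\mathcal H_j}E[h^2(X)]$.*

*Then*

$$\limsup_{j\to\infty}\max_{n\le2n_j}\sup_{h\in\mathcal H_j}|S_n(h)|\le5\epsilon\quad\text{a.s.}$$

PROOF. Note that $k_j\to\infty$ and $v_j\to0$. Let $\beta_j:=2r_1/k_j$ and $\bar h:=hI_{\Phi_j\le\beta_j}$. By (i), $q_j:=n_j\Pr\{\Phi_j(X)>\beta_j\}\le e^{-k_j/2}$ for large $j$. For $n\le2n_j$ and $h\in\mathcal H_j$, the Cauchy–Schwarz inequality applied to the centering term gives

$$|S_n(h)-S_n(\bar h)|\le2\sum_{i\le2n_j}\Phi_j(X_i)I_{\Phi_j(X_i)>\beta_j}+2(v_jq_j)^{1/2}.\tag{2.4}$$

The sum in (2.4) can exceed $\epsilon$ only if it has two nonzero terms or one term larger than $\epsilon$. This has probability at most

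$$2q_j^2+2n_j\Pr\{\Phi_j(X)>\epsilon\}\le2(1+e^{r_1/\epsilon})e^{-k_j},$$

which is summable. So the upper limit of the right side of (2.4) is a.s. at most $2\epsilon$.

The same sum vanishes with probability at least $1-2q_j\to1$. Since $S_{2n_j}$ is the sum of two copies of $S_{n_j}$, condition (ii) shows that $Z_j:=\sup_h|S_{2n_j}(\bar h)|\to0$ in probability. Apply Lemma 2.1 to the functions $\pm(\bar h-E[\bar h(X)])$, with $\beta=4\beta_j$ and $\sigma^2=2v_j$. A mean and a median differ by at most one standard deviation, so

$$E[Z_j]\le\operatorname{med}(Z_j)+\big(2v_j+8\beta_jE[Z_j]\big)^{1/2}\le o(1)+E[Z_j]/2.$$

Hence $E[Z_j]\to0$.

Now take $\lambda:=\epsilon^{-1}\min(k_j,\eta/v_j)$ in (2.1). Then $e^{4\beta_j\lambda}\le\epsilon^2/\eta$ and $\lambda v_j\le\eta/\epsilon$. For large $j$,

$$\Pr\Big\{\max_{n\le2n_j}\sup_h|S_n(\bar h)|\ge3\epsilon\Big\}\le\exp\Big(-3\epsilon\lambda+\frac{\epsilon^2}{\eta}\lambda E[Z_j]+\epsilon\lambda\Big)\le e^{-\epsilon\lambda}\le e^{-k_j}+e^{-\eta/v_j}.$$

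The Borel–Cantelli lemma completes the proof. $\square$

The lower bound uses de Acosta's (1983) device of applying the central limit theorem to many short blocks. Its last step is the classical Feller–Chung argument. Einmahl and Li (2008) use a lemma of the same kind for the same purpose.

LEMMA 2.3. *Let $\gamma>1$, let $n_j:=[\gamma^j]$, and let $J$ be an infinite set of positive integers. For $j\in J$, let $\lambda_j>0$ and let $h_j:S\to\mathbb R^p$ satisfy $E[h_j(X)]=0$. Suppose that, along $J$:*

*(i) $\lambda_j\to\infty$, $\lambda_j=o(n_j)$ and $\sum_{j\in J}e^{-\lambda_j}=\infty$.*

*(ii) $2\lambda_jn_j\operatorname{Cov}(h_j(X))\to AA'$ for a $p\times p$ matrix $A$.*

*(iii) $\lambda_jn_jE[|h_j(X)|^2I_{\lambda_j|h_j(X)|>\tau}]\to0$ for each $\tau>0$.*

*Then, for each $z\in\mathbb R^p$ with $|z|\le1$, the vector $Az$ is a.s. a limit point of $\{S_{n_j}(h_j)\}_{j\in J}$.*

PROOF. The set of limit points is closed, so we may assume $|z|<1$.

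We may also assume that the gaps in $J$ tend to infinity. Indeed, for each $q$ the series in (i) diverges on some residue class modulo $q$. For $q=1,2,\dots$ in turn, keep a finite part of that class which contributes at least $1$ to the series and starts at least $q$ places after the part kept before. Thus, if $m_j$ is the term preceding $n_j$ in $\{n_i\}_{i\in J}$, then $m_j=o(n_j)$.

Fix $\epsilon>0$, and let $N$ be standard normal in $\mathbb R^p$. For a large enough constant $M\ge1$,

$$\Pr\{|(2M)^{-1/2}AN-Az|<\epsilon\}\ge\Pr\{|N-(2M)^{1/2}z|<1\}\ge c\,e^{-((2M)^{1/2}|z|+1)^2/2}>e^{-M},\tag{2.5}$$

where $c>0$ depends only on $p$.

Let $l_j:=[\lambda_j/M]$. Split $\{1,\dots,n_j\}$ into an initial segment followed by $l_j$ blocks, each of length $[(n_j-m_j)/l_j]$. The blocks lie in $(m_j,n_j]$, and the initial segment has length $o(n_j)$. Let $\xi_{j,1},\dots,\xi_{j,l_j}$ be the sums of $h_j(X_i)$ over the blocks. By (ii), (iii) and Lindeberg's theorem, $l_j\xi_{j,1}\to(2M)^{-1/2}AN$ in distribution. By (2.5), the events

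$$\Gamma_j:=\{|l_j\xi_{j,k}-Az|<\epsilon\text{ for all }k\le l_j\}$$

satisfy $\Pr(\Gamma_j)\ge e^{-Ml_j}\ge e^{-\lambda_j}$ for large $j$. They are independent, so a.s. infinitely many of them occur.

Let $B_j$ be the event that the sum of $h_j(X_i)$ over the initial segment has norm less than $\epsilon$. By (ii) and Chebyshev's inequality, $\Pr(B_j)\to1$. Also, $B_j$ is independent of the family $\{\Gamma_i\}_{i\ge j}$. Decomposing according to the last $\Gamma_j$ that occurs,

$$\Pr\Big(\bigcup_{m\le j\le m'}(\Gamma_j\cap B_j)\Big)\ge\inf_{j\ge m}\Pr(B_j)\cdot\Pr\Big(\bigcup_{m\le j\le m'}\Gamma_j\Big).$$

Letting $m'\to\infty$ and then $m\to\infty$, we see that a.s. $\Gamma_j\cap B_j$ occurs infinitely often. On this event $|S_{n_j}(h_j)-Az|<2\epsilon$. $\square$

**3. The L.I.L. for the triangular array.** Given a covariance function $R$ on $T$, put

$$\rho^2(s,t):=R(s,s)-2R(s,t)+R(t,t).$$

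Let $H$ be the reproducing kernel Hilbert space of $R$ (Aronszajn, 1950), and let $K$ be its unit ball. The functions $R_t:=R(t,\cdot)$ span a dense subspace of $H$, and $x(t)=\langle x,R_t\rangle$ for $x\in H$. We use three standard consequences.

First, $\sup_{x\in K}|x(s)-x(t)|=\rho(s,t)$. Second, if $(T,\rho)$ is totally bounded, then $K$ is compact in $l_\infty(T)$, because it is pointwise compact and its elements are $1$-Lipschitz. Third, for finite $F\subset T$ and $R_F:=(R(s,t))_{s,t\in F}$, the restrictions to $F$ of the elements of $K$ form the ellipsoid

$$K_F=\{R_F^{1/2}z:|z|\le1\}=\{x\in\mathbb R^F:\mu'x\le(\mu'R_F\mu)^{1/2}\text{ for all }\mu\in\mathbb R^F\}.\tag{3.1}$$

THEOREM 3.1. *Let $w$ be a positive function on $(0,1]$, and let $U_n$ be given by (1.1) with $a_n:=n^{1/2}/w(b_n)$. Put $\tilde g(x,t):=g(x,t)-E[g(X,t)]$ and $G(x,b):=\sup_{t\in T}|\tilde g(x,bt)|$. Suppose that:*

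*(A1) $ut\in T$ and $v(ut)=(vu)t$ for all $t\in T$ and $u,v\in(0,1]$.*

*(A2) For all $s,t\in T$, the quotient $\operatorname{Cov}(g(X,us),g(X,ut))/w^2(u)$ has a finite limit $R(s,t)$ as $u\to0+$. It has the same limit along $u=b_n$ (which is automatic if $b_n\to0$).*

*(A3) The sequences $\{b_n\}$ and $\{a_nn^{-1}L_n^{-1/2}\}$ are non-increasing.*

*(A4) For each $\tau>0$,*

$$n^{-1}a_n^2\sup_{t\in T}E\big[\tilde g^2(X,b_nt)I_{G(X,b_n)\ge\tau na_n^{-1}L_n^{-1/2}}\big]\to0.$$

*(A5) For some $r_1,r_2>0$,*

$$\sum_{i\ge2}\ \sup_{r_1/\log i\le r\le r_2}e^{-r_1/r}\,2^i\Pr\{G(X,b_{2^i})\ge r2^i(\log i)^{1/2}a_{2^i}^{-1}\}<\infty.$$

*Then (a) holds if and only if (b.1)–(b.3) hold:*

*(a) For some compact $C\subset l_\infty(T)$, the sequence $\{U_n\}$ is a.s. relatively compact in $l_\infty(T)$ with limit set $C$.*

*(b.1) $T$ is totally bounded for $\rho$.*

*(b.2) $\|U_n\|\to0$ in probability.*

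*(b.3) For each $\eta>0$ there is a $\delta>0$ such that, for all $\gamma>1$ close enough to $1$,*

$$\sum_{j\ge2}\exp\Big(-\frac{\eta\log j}{\sup_{\rho(s,t)\le\delta}s^2_{[\gamma^j]}(s,t)}\Big)<\infty,\tag{3.2}$$

*where $s_n^2(s,t):=a_n^2n^{-1}\operatorname{Var}(g(X,b_ns)-g(X,b_nt))$.*

*In that case $C=K$, and (3.2) holds for every $\gamma>1$ as soon as $\delta^2<\eta$.*

PROOF. We begin by normalizing. Let

$$c_n:=a_nn^{-1}(2L_n)^{-1/2},\qquad f_{n,t}:=c_n\tilde g(\cdot,b_nt),\qquad Y_n:=\sup_{t\in T}|f_{n,t}|,$$

so that $U_n(t)=S_n(f_{n,t})$. By (A1) and (A3), for $m\le n$,

$$f_{n,t}=\theta f_{m,ut},\quad\text{where }\theta:=c_n/c_m\le1\text{ and }u:=b_n/b_m\le1.\tag{3.3}$$

In particular $Y_n\le Y_m$. Conditions (A2) and (A4) give

$$2L_nnE[f_{n,s}(X)f_{n,t}(X)]\to R(s,t),\tag{3.4}$$

$$L_nn\sup_{t\in T}E[f_{n,t}^2(X)I_{L_nY_n(X)>\tau}]\to0\quad\text{for each }\tau>0.\tag{3.5}$$

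Given $\gamma>1$, we write $n_j:=[\gamma^j]$, and note that $L_{n_j}\sim\log j$.

Condition (i) of Lemma 2.2 holds with $\Phi_j=Y_{n_j}$. To see this, let $p_i$ be the $i$-th term of the series in (A5). Given $j$, take $i$ with $2^i\le n_j<2^{i+1}$, and define $k_j$ by $e^{-k_j}=2p_i+i^{-2}$. Each $i$ arises from a bounded number of $j$, so $\sum_je^{-k_j}<\infty$. For large $j$ we have $\log i\le2L_{2^i}$, and hence

$$n_j\Pr\{Y_{n_j}(X)>r\}\le2^{i+1}\Pr\{Y_{2^i}(X)>r\}\le2p_ie^{r_1/r}\le e^{r_1/r-k_j}$$

for $r_1/\log i\le r\le r_2$. This range suffices because $k_j\le2\log i$.

*Sufficiency.* We assume (b.1)–(b.3) with an arbitrary pseudometric $d$ in place of $\rho$, and prove (a) with $C=K$. The extra generality will be used for the converse.

*Step 1: $K$ is compact and stable under dilations.* Take $\eta,\delta,\gamma$ as in (b.3), and let $d(s,t)\le\delta$. Since $s_n^2(s,t)\to\rho^2(s,t)$, we must have $\rho^2(s,t)\le\eta$. Otherwise the terms of (3.2) would eventually exceed $1/j$. So $(T,\rho)$ is totally bounded, $K$ is compact, and $\sup_tR(t,t)<\infty$.

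We claim that

$$x\in K,\ 0<u\le1\quad\Longrightarrow\quad x(u\,\cdot)\in K.\tag{3.6}$$

This is trivial if $R\equiv0$, so let $R(t_0,t_0)>0$. Applying (A2) to $t_0$ and to $ut_0$ shows that $\kappa:=\lim_{v\to0+}w^2(uv)/w^2(v)$ exists and is finite. Then (A2) gives $R(us,ut)=\kappa R(s,t)$ for all $s,t$. Since $R(u^kt_0,u^kt_0)=\kappa^kR(t_0,t_0)$ is bounded in $k$, we have $\kappa\le1$. Thus $R_t\mapsto R_{ut}$ extends to a linear contraction $Q$ of $H$. Now $x(ut)=\langle Q^*x,R_t\rangle$, which proves (3.6).

*Step 2: oscillations.* Fix $0<\epsilon<\min(1,r_2)$ and let $\eta:=\epsilon^2e^{-8r_1/\epsilon}$. Choose $\delta$ and $\gamma\in(1,1+\epsilon)$ so that (3.2) holds for $d$. Put

$$W_{j,n}(t):=S_n(f_{n_j,t}),\qquad n\le n_{j+1}.$$

Apply Lemma 2.2 to $\mathcal H_j:=\{f_{n_j,s}-f_{n_j,t}:d(s,t)\le\delta\}$. Its condition (ii) follows from (b.2). Its condition (iii) follows from (3.2), because $v_j=(2L_{n_j})^{-1}\sup_{d(s,t)\le\delta}s^2_{n_j}(s,t)$. As $n_{j+1}\le2n_j$ for large $j$,

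$$\limsup_{j\to\infty}\max_{n\le n_{j+1}}\sup_{d(s,t)\le\delta}|W_{j,n}(s)-W_{j,n}(t)|\le5\epsilon\quad\text{a.s.}\tag{3.7}$$

*Step 3: finitely many coordinates.* Let $F$ be a finite $\delta$-net of $(T,d)$. We show that, for each $\mu\in\mathbb R^F$,

$$\limsup_{j\to\infty}\max_{n\le n_{j+1}}\sum_{t\in F}\mu_tW_{j,n}(t)\le\frac{1+\gamma\mu'R_F\mu}{2}\quad\text{a.s.}\tag{3.8}$$

Write $L=L_{n_j}$ and $Y=Y_{n_j}$, and fix $\tau>0$. For the class consisting of the single function $f_{n_j,t}I_{LY>\tau}$, relation (3.5) gives $v_j=o(1/\log j)$. So Lemma 2.2 applies to it with arbitrarily small values of its parameter $\epsilon$, condition (ii) holding by Chebyshev's inequality. Hence

$$\max_{n\le n_{j+1}}|S_n(f_{n_j,t}I_{LY>\tau})|\to0\quad\text{a.s.}$$

It remains to consider $h:=\sum_{t\in F}\mu_tf_{n_j,t}I_{LY\le\tau}$. After centering, it is bounded by $2\tau|\mu|_1/L$, where $|\mu|_1:=\sum_t|\mu_t|$. By (3.4), $n_{j+1}E[h^2(X)]\le(\gamma\mu'R_F\mu+o(1))/(2L)$. Inequality (2.1) for this one function, with $\lambda=2L$, gives

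$$\Pr\Big\{\max_{n\le n_{j+1}}S_n(h)\ge y\Big\}\le\exp\Big(-L\big(2y-e^{4\tau|\mu|_1}\gamma\mu'R_F\mu+o(1)\big)\Big).$$

If $2y>1+\gamma\mu'R_F\mu$ and $\tau$ is small enough, this is summable in $j$. That proves (3.8).

Almost surely, (3.8) holds for all rational $\mu$ at once. Then the vectors $(W_{j,n}(t))_{t\in F}$ stay bounded as $j\to\infty$, and each of their limit points $x$ satisfies $2\mu'x\le1+\gamma\mu'R_F\mu$ for all $\mu\in\mathbb R^F$. Optimizing over the positive multiples of $\mu$ gives $\mu'x\le(\gamma\mu'R_F\mu)^{1/2}$. By (3.1), $x\in\gamma^{1/2}K_F$.

*Step 4: $U_n$ approaches $K$.* By Step 3, a.s. for all large $j$ and all $n\le n_{j+1}$, there is an $x\in\gamma^{1/2}K$ with $|W_{j,n}-x|\le\epsilon$ on $F$. If $d(s,t)\le\delta$, then $|x(s)-x(t)|\le(\gamma\eta)^{1/2}\le2\epsilon$ by Step 1. Together with (3.7), this gives $\|W_{j,n}-x\|\le9\epsilon$ for large $j$.

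For $n_j\le n\le n_{j+1}$, relation (3.3) says that $U_n=\theta W_{j,n}(u\,\cdot)$ with $\theta,u\in(0,1]$. So $U_n$ is within $9\epsilon$ of $\theta x(u\,\cdot)$, which belongs to $\gamma^{1/2}K$ by (3.6). Since $\epsilon$ is arbitrarily small, $\gamma<1+\epsilon$ and $K$ is bounded,

$$\operatorname{dist}(U_n,K)\to0\quad\text{a.s.}\tag{3.9}$$

Thus $\{U_n\}$ is a.s. relatively compact, with all its limit points in $K$.

*Step 5: every point of $K$ is a limit point.* Let $x\in K$ and $\epsilon>0$, and now let $F$ be a finite $\epsilon$-net of $(T,\rho)$. By (3.4) and (3.5), Lemma 2.3 applies with $\gamma=2$, $h_j=(f_{n_j,t})_{t\in F}$, $\lambda_j=L_{n_j}$ and $A=R_F^{1/2}$. In view of (3.1), it gives $\liminf_n\max_{t\in F}|U_n(t)-x(t)|=0$ a.s. The elements of $K$ are $1$-Lipschitz for $\rho$, so

$$\|U_n-x\|\le\max_{t\in F}|U_n(t)-x(t)|+2\operatorname{dist}(U_n,K)+2\epsilon.$$

By (3.9), $x$ is a.s. a limit point of $\{U_n\}$. Letting $x$ run through a countable dense subset of $K$ proves (a) with $C=K$.

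*Necessity.* Assume (a), and let $d(s,t):=\sup_{x\in C}|x(s)-x(t)|$. This pseudometric is measurable, since $C$ is separable and its elements are uniform limits of sample paths. If $x_1,\dots,x_m$ is an $\epsilon$-net of $C$, then $d(s,t)\le2\epsilon+\max_k|x_k(s)-x_k(t)|$. The $x_k$ are bounded, so $(T,d)$ is totally bounded.

Since $\operatorname{dist}(U_n,C)\to0$ a.s., we have for each $\delta>0$

$$\limsup_{n\to\infty}\sup_{d(s,t)\le\delta}|U_n(s)-U_n(t)|\le\delta\quad\text{a.s.}\tag{3.10}$$

By (3.4), $U_n(t)\to0$ in probability for each $t$. Using a finite $\delta$-net and (3.10), we get (b.2).

Now fix $\gamma>1$ and $\eta,\delta>0$, and suppose that the series (3.2), formed with $d$, diverges. We show that $\eta\le\delta^2$. Let

$$\sigma_j^2:=\sup_{d(s,t)\le\delta}s^2_{n_j}(s,t),$$

which is finite for large $j$ by (3.5). The terms with $\sigma_j^2<\eta/2$ are at most $j^{-2}$. So the series still diverges over $J:=\{j\ge2:\eta/2\le\sigma_j^2<\infty\}$.

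For $j\in J$, choose $s_j,t_j\in T$ with $d(s_j,t_j)\le\delta$ and $s^2_{n_j}(s_j,t_j)/\sigma_j^2\to1$. Put

$$h_j:=f_{n_j,s_j}-f_{n_j,t_j},\qquad\lambda_j:=\eta\sigma_j^{-2}\log j.$$

Then $\sum_{j\in J}e^{-\lambda_j}=\infty$, $\lambda_j\le2\log j$ and $2\lambda_jn_jE[h_j^2(X)]\to\eta$. Since $|h_j|\le2Y_{n_j}$, relation (3.5) gives

$$\lambda_jn_jE\big[h_j^2(X)I_{2(\log j)|h_j(X)|>\tau}\big]\to0\quad\text{for each }\tau>0.$$

This implies condition (iii) of Lemma 2.3. It also implies Lindeberg's condition for $\lambda_j^{1/2}S_{n_j}(h_j)$, which therefore converges in distribution to $N(0,\eta/2)$. But $S_{n_j}(h_j)\to0$ in probability by (b.2), so $\lambda_j\to\infty$.

Lemma 2.3 now shows that $\eta^{1/2}$ is a.s. a limit point of $S_{n_j}(h_j)=U_{n_j}(s_j)-U_{n_j}(t_j)$. By (3.10), $\eta\le\delta^2$.

We have proved (b.1)–(b.3) for $d$, with (3.2) valid whenever $\gamma>1$ and $\delta^2<\eta$. The sufficiency part, applied to $d$, gives $C=K$. Hence $d=\rho$, and the proof is complete. $\square$

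REMARKS 3.2. Conditions (A1)–(A5) correspond to conditions (i), (ii), (iii), (vi) and (vii) of Arcones (1997, Theorem 3.1). His (vi) is written with a limit as $\tau\to0+$, which is equivalent to (A4) by monotonicity in $\tau$. We have not used his condition (iv), that $a_n$ and $b_n$ vary little over short geometric blocks. Nor have we used his condition (v), that $\rho(ut,t)\to0$ as $u\to1-$.

Our statement departs from the printed one at two points. One example shows that both changes are needed. Let $X=\pm1$ with equal probabilities, and let

$$T=[0,1],\qquad g(x,t)=x(t+I_{t=1}),\qquad w(u)=u.$$

Then $R(s,t)=st$ and $\rho(s,t)=|s-t|$. For both choices of $b_n$ below, the printed conditions (i)–(vii) hold, and (a) holds by the classical L.I.L.

First, the printed theorem does not say that $b_n\to0$, although the introduction of that paper describes the limit set through the limit covariance of the array. The second sentence of (A2) supplies this. If $b_n\equiv1$ in the example, the limit set consists of multiples of $t+I_{t=1}$, so it is not $K$. Moreover (b.3) fails, since the supremum in (3.2) is always at least $1$.

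Second, the printed (b.3) has $\limsup_{\gamma\to1+}$ in front of the series. We read this as convergence for each $\gamma$ near $1$, in agreement with the original proof of necessity, where $\gamma$ is fixed. Boundedness of the sums as $\gamma\to1+$ is a stronger condition, so by Theorem 3.1 it is also sufficient, together with (b.1) and (b.2). However, it is not necessary. Take $b_n=n^{-1/4}$ in the example. Then $s_1^2(t,1)\ge1$ for all $t<1$. For $\eta=1/2$ and any $\delta>0$, the series is therefore at least $\sum_{j\ge2,\ \gamma^j<2}j^{-1/2}$, which tends to infinity as $\gamma\to1+$.
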